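# The Limit of Transshipment in Meal Delivery: A Tight Logarithmic Law for Delay, Fleet Size and Vehicle Miles

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Xu (2024) proposed relaying meal orders through one central microhub. This paper determines, up to constant factors, the least delay that any use of transshipment can achieve, where delay is waiting time minus direct ride time. Orders arrive as a Poisson process with flux $\lambda$ in a disk of area $A$. Their intensity is bounded by a constant multiple of a Rayleigh distance profile whose scale $\sigma$ is at most the radius. They are served by $m$ uncapacitated deliverers who travel at Euclidean speed $v$ and handle packages instantly. We prove that the least mean delay of an online strategy has order

$$\frac1v\sqrt{\frac Am}\,\log\Big(2+\frac{\lambda A\sigma}{mv}\Big)+\frac{\lambda A^2}{m^2v^2}.$$

A network of $O(m)$ microhubs with unsynchronized shuttles attains this order. Once the load $\lambda A\sigma/(mv)$ exceeds a constant, the lower bound holds for every strategy that drives at most $mv$ miles per hour, even with a larger fleet and knowledge of all future orders. The main step shows that timed transfers cannot remove the logarithm.

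*Keywords:* meal delivery; transshipment; dynamic pickup and delivery; lower bounds; Poisson lines

## 1 Introduction

Meal delivery platforms save vehicle miles by carrying several orders together, and customers pay for the saving with time. Transshipment eases this conflict, because packages can share part of a journey without sharing all of it. Shi and Xu (2024) studied one such design, in which deliverers tour pie-shaped sub-areas and exchange every package at a central microhub. Their approximations indicate that it saves miles relative to a nearest-point heuristic, but shortens waiting only when demand is high relative to supply. They leave systems with several microhubs for future work.

This study asks how far the idea can be taken. We allow packages to change deliverers anywhere and any number of times. No strategy beats the direct ride from restaurant to customer, so we measure the *delay* beyond that ride.

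Two quantities govern the answer. The spacing $h=\sqrt{A/m}$ is the typical distance between deliverers. The load $N=\lambda A\sigma/(mv)$ compares the miles needed to carry every order separately with the miles the fleet can drive. In the model described in the abstract, the optimal online delay has order

$$\frac hv\log(2+N)+\frac{\lambda h^4}{v^2}.$$

The second term is the familiar cost of visiting many addresses. The logarithm is the new part: on average, a package loses time of order $h/v$ for every doubling of the load.

The difficult direction is the lower bound. A planner might hope to avoid waiting at transfers by moving deliverers in synchronized pulses, and counting deliverers does not exclude this. We show that Euclidean geometry does exclude it. As a result, the best synchronization improves on unsynchronized shuttles by at most a constant factor.

Section 2 discusses earlier work. Section 3 gives the model, the main result and the construction, and Section 4 gives the lower bounds. Section 5 compares the optimum with the single-microhub design, and Section 6 concludes. All proofs are in Appendix A.

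## 2 Literature Review

### 2.1 Dynamic distribution systems

Daganzo (1978) approximated the performance of many-to-many service without transshipment, and Daganzo (1987) analyzed the savings offered by terminals. Shi and Xu (2024) follow this tradition. They also fit a Rayleigh distribution to the lengths of Meituan orders, which motivates our demand assumption.

Bertsimas and van Ryzin (1993) proved light- and heavy-traffic lower bounds for fleets serving single-location demands. Our Proposition 4 adapts bounds of these two types, and we do not regard its ideas as new. Cachon et al. (2026) recently extended the single-vehicle theory to flexible service locations.

The closest dynamic work is that of Waisanen et al. (2006, 2007, 2008). They study how time in system scales in uncapacitated pickup and delivery, with and without relays, and prove lower bounds for classes such as separable and batching policies. Constant-factor bounds on total time cannot determine the delay when it is much shorter than the direct ride. To our knowledge, the optimal order of the delay in that regime has not been established under unrestricted transshipment.

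### 2.2 Networks with short routes

Aldous and Kendall (2008) used Poisson lines to connect $n$ cities in a square of area $n$ by a network of length $O(n)$, with mean excess route length $O(\log n)$. For well-spread cities they proved a lower bound of order $\sqrt{\log n}$. Kendall (2011) studied these routes further. Our shuttle lines use their idea of following an envelope of random lines.

Their problem is static, since a road is always available. Here a package moves only when a deliverer is present, while deliverers may use the whole plane and react to demand. A bound for road networks therefore does not give our lower bound. Its proof uses the operator method for expander walks (Gillman, 1998) and chaining (Dudley, 1967).

## 3 Meal Delivery System with Unrestricted Transshipment

### 3.1 Orders and deliverers

The service region is a disk of radius $R$ and area $A$, centered at the origin. An order $(s,o,d)$ becomes ready at time $s\ge0$ at restaurant $o$ and must reach customer $d$, both in the disk. Orders form a Poisson process with time-homogeneous intensity $\Lambda(o,d)$ satisfying

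$$\iint\Lambda=\lambda A,\qquad \Lambda(o,d)\le\kappa\lambda\, g_\sigma(d-o),\qquad g_\sigma(x)=\frac{e^{-|x|^2/2\sigma^2}}{2\pi\sigma^2},\tag{1}$$

where $0<\sigma\le R$ and $\kappa\ge1$.

With an absolute constant $\kappa$, condition (1) covers uniform restaurants with isotropic Rayleigh displacements conditioned to end in the disk. It also covers independent uniform endpoints, with $\sigma=R$. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

A strategy moves finitely many deliverers in the plane at speed at most $v$. Capacity is unlimited and handling takes no time. A package is either carried or at rest, and it may be set down and picked up anywhere, any finite number of times. A strategy is *online* if its movements up to each time depend only on earlier orders and independent randomization. A *clairvoyant* strategy may use all future orders.

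### 3.2 System performance metrics

If order $i$ has waiting time $W_i$, its delay is $\Delta_i=W_i-|d_i-o_i|/v\ge0$. The mean delay and the hourly vehicle miles traveled are

$$\Delta=\limsup_{t\to\infty}\frac{\mathbb E\sum_{s_i\le t}\Delta_i}{\lambda At},\qquad Q=\limsup_{t\to\infty}\frac{\mathbb E[\text{miles driven in }[0,t]]}{t}.$$

For an integer $m\ge1$, put

$$h=\sqrt{\frac Am},\qquad N=\frac{\lambda A\sigma}{mv},\qquad \Delta_0=\frac hv\log(2+N)+\frac{\lambda h^4}{v^2}.$$

**Proposition 1 (main result).** *Assume (1). There are constants $c,C,N_0$, depending only on $\kappa$, with the following properties.*

*(a) Some online strategy with at most $m$ deliverers has $\Delta\le C\Delta_0$. It uses at most $Cm$ fixed microhubs, and at most $C\log(2+N)$ transshipments per order on average.*

*(b) Every online strategy with at most $m$ deliverers has $\Delta\ge c\Delta_0$.*

*(c) If $N\ge N_0$, every strategy with $Q\le mv$ has $\Delta\ge c\Delta_0$, whatever its fleet size and even if it is clairvoyant.*

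A fleet of size $m$ has $Q\le mv$. Parts (a) and (c) therefore also determine the trade-off between miles and delay for $N\ge N_0$. In that range, advance notice of orders improves the optimal delay by at most a constant factor.

Except in Section 5, we now choose units with $v=1$, so that $N=\lambda\sigma h^2$.

### 3.3 A network of microhubs

Enclose the disk in a square of side $2R$, and divide the square into $K\times K$ cells with $K$ even. The construction will use at most $C_0K^2$ deliverers, for a constant $C_0$. We take the largest even $K$ with $C_0K^2\le m$, leaving the case $m<4C_0$ to Appendix A.1.

The cell side $2R/K$ is within a constant factor of $h$. In Sections 3.3 and 3.4 and their proofs we call this side $h$, which changes $N$ and $\Delta_0$ only by constant factors. Define the courier range

$$r=\min\{R,\ (12\kappa\lambda h^2)^{-1}\}.$$

The *depot* of a cell is its lower left corner. The *grid lines* are the horizontal, vertical and diagonal lines through cell corners. For an order, let $p,p'$ be the depots of its origin and destination cells, and let $D=|p-p'|$. We describe its route in coordinates with $p=(0,0)$ and $p'=(D,0)$.

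**Proposition 2.** *One can add at most $16K$ lines to the grid lines so that the following holds for both $\varrho=h$ and $\varrho=\max\{h,r\}$. Any two distinct depots are joined along the lines, inside the square, by the graph of a function $F$ on $[0,D]$. This function has $|F'|\le1$ and at most $C\log(2+D/\varrho)$ linear pieces. Moreover, the quantity*

$$\mathcal X_\varrho=\frac{F(\varrho)^2+F(D-\varrho)^2}{\varrho}+\int_\varrho^{D-\varrho}F'(x)^2\,dx,$$

*taken as zero when $D<2\varrho$, has mean at most $Ch\log(2+\sigma/\varrho)$ over orders.*

Within the square, place microhubs at all intersections and at most $h$ apart along each line. On each line, $3K+1$ evenly spaced shuttles travel back and forth. They pass each point in each direction at least once every $h$ time units. Different lines need no coordination. This takes $O(K^2)$ microhubs and shuttles.

### 3.4 Lifetime of an order

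*Regular service.* Divide time into slots of length $T=C_1(h+\lambda h^4)$, and let $B=\lceil2\kappa\lambda h^2T\rceil$. Each cell has one collector and one distributor. Both serve their queues in order of arrival and choose a batch at the start of each slot. During the slot, the collector brings up to $B$ packages to the depot, and the distributor delivers up to $8B$ packages from it.

Any $k\ge1$ points of a cell can be toured from its depot in length $Ch\sqrt k$, by the strip method (Few, 1955). Since $h\sqrt{8B}\le C(h+\sqrt{\lambda h^4T})$, both tours fit in a slot when $C_1$ is large.

Between depots, a package rides the shuttles along the route with $\varrho=h$. Let $\tau$ be the length of this route plus $h$ per linear piece, with $\tau=0$ if $p=p'$. A package collected in slot $i$ joins its distributor's queue at the start of slot $i+1+\lceil\tau/T\rceil$.

*Express service.* If $r\ge h$, couriers replace the two ends of the route. An order with $D<4r$ is carried directly by a pickup courier. For $D\ge4r$, use the route with $\varrho=r$. Its *entry* is its first microhub with abscissa at least $r$, and its *exit* is its last with abscissa at most $D-r$. A pickup courier takes the package to the entry, shuttles take it to the exit, and a drop-off courier delivers it. Define

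$$\tau'=|p-\text{entry}|+(\text{route length from entry to exit})+h\cdot(\text{number of pieces})+|\text{exit}-p'|.$$

Divide time into epochs of length $r$. There are 41 pickup crews and 41 drop-off crews, assigned to epochs in rotation. Each crew has one courier at each depot. Arrange the cells in a cycle in which consecutive cells share a side.

At release, an order makes a claim on the pickup crew for the epoch containing $s$. Starting from its origin cell, it claims the first courier along the cycle who is not yet claimed for that epoch. If $D\ge4r$, it similarly claims a drop-off courier for the epoch containing $s+\tau'$, starting from its destination cell.

Let $G$ and $G'$ be the numbers of steps along the cycle. A count is infinite if no courier is free, and $G'=0$ if $D<4r$. The order receives express service if $G,G'\le r/h$, and regular service otherwise. Claims are never released. Express orders keep their places in the regular queues as placeholders.

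**Proposition 3.** *Add the simulated placeholder orders specified in Appendix A.3. The resulting online strategy is feasible, uses $O(K^2)$ deliverers and microhubs, and has $\Delta\le C\Delta_0$. It makes at most $C\log(2+N)$ transshipments per order on average.*

## 4 A Benchmark for All Strategies

### 4.1 Response and crowding

**Proposition 4.** *Assume (1).*

*(i) Every online strategy with at most $m$ deliverers has $\Delta\ge ch$.*

*(ii) There are constants $\mu_0,N_1$ such that, if $\lambda h^3\ge\mu_0$, every strategy with at most $m$ deliverers has $\Delta\ge c\lambda h^4$. If also $N\ge N_1$, the same bound holds for every strategy with $Q\le m$.*

### 4.2 The limits of timed transfers

We begin with motivation, which the proofs do not use. Divide the life of a package into stages over which its age quadruples. In about $L\asymp\log N$ stages, packages outnumber deliverers and must share rides. Suppose a package loses time $\delta$ per stage, so that $\Delta\approx L\delta$. One deliverer then has a suitable position and heading for a fraction of about $\delta\Delta/A$ of the packages in a stage. This count gives only $\Delta\gtrsim h\sqrt{\log N}$.

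To approach that value, deliverers would have to move in pulses about $\Delta$ apart, with connections timed to within $\delta$. The obstacle is that a sideways displacement combined with a change of heading shifts the timing by their product. The following discrete model isolates this effect.

Let $L,H\ge1$ be integers. Let $a_1,\dots,a_L,b_1,\dots,b_L$ be fair bits and let $Z_0$ be uniform on $\mathbb Z_H$, all independent. Define

$$Z_j=Z_{j-1}+a_j\sum_{i\le j}b_i2^{j-i}\pmod H,\qquad Y_j=(b_1,\dots,b_j,a_{j+1},\dots,a_L).\tag{2}$$

Let $\Omega=\{0,1\}^L\times\mathbb Z_H$, and let $\mathcal L$ be the set of integer sequences $0\le\ell_1\le\dots\le\ell_L\le2L$.

In the application, the $a_i$ encode an order's sideways position and the $b_i$ its heading. The variable $Z_j$ encodes its timing, and $\ell_j$ accounts for the time lost so far.

**Proposition 5.** *For each $\eta>0$ there is an $M$, independent of $L$ and $H$, such that all sets $S_1,\dots,S_L\subseteq\Omega$ satisfy*

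$$\mathbb E\max_{\ell\in\mathcal L}\frac1L\sum_{j=1}^L\mathbf 1\{(Y_j,Z_j-\ell_j)\in S_j\}\le\eta+\frac ML\sum_{j=1}^L\frac{|S_j|}{|\Omega|}.$$

Thus a sparse timetable suits a typical order in few stages, however the order distributes its waiting. The product term in (2) is essential. Without it, and with $L$ dividing $H$, the pulse timetable $\{z\equiv0\bmod L\}$ would have density $1/L$ and suit every order in every stage.

**Proposition 6.** *Assume (1). There is a constant $N_2$ such that, if $N\ge N_2$ and $\lambda h^3\le\sqrt N$, every strategy with $Q\le m$, clairvoyant or not, has $\Delta\ge ch\log N$.*

## 5 Comparison with a Single Microhub

**Proposition 7.** *Assume (1). Every strategy that sends all packages through the center has $\Delta\ge cR/v$, regardless of fleet size.*

This applies to the design of Shi and Xu (2024), for every partition and batch size. Suppose $\lambda h^3\le v$. Then $N\le R/h\le\sqrt m$, so the strategy of Section 3 reduces their design's delay by a factor of at least

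$$\frac{c\sqrt m}{\log(2+N)}\ge\frac{c\sqrt m}{\log(2+m)}.$$

By Proposition 1(b), no online strategy with the same fleet gains more than a further constant factor. These factors concern the delay. Total waiting time also includes the direct ride.

For example, take $R=v=1$, independent uniform endpoints, $n$ orders per unit time, and $m=\lceil n^{2/3}\rceil$. The fleet drives an $O(n^{-1/3})$ fraction of the miles needed to carry each order separately. The optimal delay is $\Theta(n^{-1/3}\log n)$, whereas the delay through a central microhub stays bounded away from zero.

We have not optimized the constants. The simulation baseline of Shi and Xu, with their fitted $\sigma$, has $m=100$ and $N\approx0.7$. We claim no numerical improvement at that size.

## 6 Conclusion

For uncapacitated Euclidean delivery with instant handling and demand satisfying (1), we have determined the order of the optimal online delay for every fleet size and arrival rate. Above a constant load, the same law governs vehicle miles and holds even with full knowledge of future demand.

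Several questions remain. The first is whether the logarithmic term has a limiting constant. The second is how few microhubs suffice to attain the optimal order. The third concerns other travel metrics. With rectilinear distances, two shuttle rides join any two depots along a shortest path, so the logarithm disappears. Street networks between these two cases need their own analysis.

## Nomenclature

| Notation | Description |
|---|---|
| $R,\ A$ | Radius and area of the region |
| $\lambda,\ \sigma,\ \kappa$ | Order flux, distance scale, and the constant in (1) |
| $m,\ v$ | Fleet size and speed |
| $h,\ N$ | Deliverer spacing and load |
| $\Delta,\ Q$ | Mean delay and hourly vehicle miles traveled |
| $K,\ T,\ B$ | Cells per side, slot length, and collection batch size |

## Appendix A: Proof of Propositions

Auxiliary symbols are local to each proof. Conditioning on an order means adding it to the Poisson process, as in the Mecke formula.

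### A.1 Proof of Proposition 1

Part (a) is Proposition 3 when $m\ge4C_0$. Otherwise $h\asymp R$, and one deliverer suffices. In each slot of length $T=C(R+\lambda R^4)$, it collects and then delivers up to $\lceil2\lambda AT\rceil$ orders, oldest first. The tour bound of Section 3.4 and the queue estimate of A.3 give $\Delta\le CT\le C\Delta_0$.

For (c), put $\mu=\lambda h^3$ and $N_0=\max\{3,N_1,N_2,\mu_0^2\}$. If $\mu\le\sqrt N$, Proposition 6 gives $\Delta\ge ch\log N$. If $\mu>\sqrt N$, Proposition 4(ii) gives the same bound. We also have $\Delta\ge ch\mu$, by Proposition 4(ii) when $\mu\ge\mu_0$ and by the bound just proved otherwise. Together these give (c).

Part (b) follows from (c) when $N\ge N_0$. For $N<N_0$ the logarithm is bounded, and the two parts of Proposition 4 suffice. ∎

### A.2 Proof of Proposition 2

Take an isotropic Poisson line process whose intensity, on lines $y=a+bx$, is $h^{-1}(1+b^2)^{-3/2}\,da\,db$. This law is invariant under rigid motions. The expected number of lines meeting the square is its perimeter divided by $h$, namely $4K$.

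Fix $p,p',\varrho$. For each $j\ge0$ with $\varrho_j=2^j\varrho\le D$, choose the Poisson line with $a\ge0$ and $0\le b\le1$ that minimizes $a+b\varrho_j$. Call the minimum $U_j$. Considering lines with $a\le t/2$ and $b\le\min\{1,t/(2\varrho_j)\}$ gives

$$\mathbb P(U_j>t)\le\exp\big(-c\min\{t^2/\varrho_j,\ t\}/h\big).$$

Since $\varrho_j\ge h$, it follows that $\mathbb EU_j^2\le C\varrho_jh$. Choose lines symmetrically from the end $p'$, with minima $U_j'$.

Also choose a grid line through $p$ with slope in $[0,1]$, and one through $p'$ with slope in $[-1,0]$. They exist because the grid directions are $45^\circ$ apart.

Let $F$ be the minimum on $[0,D]$ of all chosen lines and the upper boundary of the square. Then $F$ is concave and $0\le F(x)\le\min\{x,D-x\}$, so $|F'|\le1$. Its graph lies in the square, follows network lines, and has at most $C\log(2+D/\varrho)$ pieces.

For $x\ge\varrho_j$, concavity gives $F'(x)\le F(\varrho_j)/\varrho_j\le U_j/\varrho_j$. The squared positive part of $F'$ therefore integrates to at most $U_j^2/\varrho_j$ over $[\varrho_j,2\varrho_j]\cap[0,D]$. The negative part is bounded in the same way from the other end. Hence

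$$\mathbb E\mathcal X_\varrho\le2\sum_j\frac{\mathbb EU_j^2+\mathbb EU_j'^2}{\varrho_j}\le Ch\log(2+D/\varrho).$$

We have $D\le|d-o|+3h$, and by (1) the mean of $|d-o|$ is at most $2\kappa\sigma$. Jensen's inequality gives

$$\text{mean over orders of }\log(2+D/\varrho)\le C\log(2+\sigma/\varrho).\tag{A1}$$

Consider the number of Poisson lines meeting the square and the two order averages of $\mathcal X_\varrho$. By Markov's inequality, some realization keeps all three within four times their expectations. Fix that realization. ∎

### A.3 Proof of Proposition 3

The counts of deliverers and microhubs follow from the construction. By Proposition 2, (A1), and $\sqrt{1+x^2}\le1+x^2/2$, averaging over orders gives

$$\mathbb E(\tau-D)\le Ch\log(2+\sigma/h),\qquad \mathbb E\big[(\tau'-D)\mathbf 1_{D\ge4r}\big]\le Ch\log(2+\sigma/r).\tag{A2}$$

The second bound applies when $r\ge h$. For it, compare each courier leg with the path that follows a chord to abscissa $r$ or $D-r$ and then follows the graph.

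*A queue estimate.* Suppose a queue serves up to $B'\ge1$ orders per slot. Let its arrival counts $A_i$ be independent with mean at most $B'/2$. Let each be Poisson or a sum of independent indicators. Then

$$\mathbb Ee^{A_i-B'}\le e^{(e-1)B'/2-B'}\le e^{-0.14}.$$

The backlog after slot $i$ is $\max_{k\ge0}\sum_{l=i-k+1}^i(A_l-B')$. Since $x\le e^x$, its mean is at most $\sum_{k\ge1}e^{-0.14k}<7$. An additional order therefore misses at most $(7+B'/2)/B'\le8$ slots on average.

*Regular service.* The platform simulates independent placeholder orders so that the total intensity is exactly $\kappa\lambda g_\sigma(d-o)$, for $o$ in the square and $d\in\mathbb R^2$. Placeholders with destinations outside the square are discarded after collection. The queue estimate then applies to each collector with $B'=B$.

For the distributor of a cell $\mathcal C'$, condition on the tagged order and on all release times and origins. Collection slots are now fixed, and the other destinations are independent. Each order can join this distributor's queue in only one slot. For a given slot there are at most $B$ candidates from each cell $\mathcal C$. Each candidate has its destination in $\mathcal C'$ with probability at most $\int_{\mathcal C'-\mathcal C}g_\sigma$.

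As $\mathcal C$ varies, the difference sets $\mathcal C'-\mathcal C$ cover almost every point at most four times. The arrival counts are thus independent sums of indicators with mean at most $4B$, and the estimate applies with $B'=8B$.

Consequently, the regular delay of an order is at most $\tau-D$ plus a nonnegative term of conditional mean at most $CT$. If $r<h$, then $r\ne R$, so $\lambda h^3>1/(12\kappa)$ and $\sigma/h\le12\kappa N$. In this case (A1) and (A2) finish the proof.

*Express service.* Now let $r\ge h$. Then $T\le Ch$ and $\log(2+\sigma/r)\le C\log(2+N)$.

Fix an epoch and a type of claim. The claims starting in any $i$ cells are Poisson with mean at most $i\kappa\lambda h^2r\le i/12$. For drop-off claims, this uses (1) and the fact that $\tau'$ is a deterministic function of $(o,d)$.

We use the standard argument for linear probing (Knuth, 1998). Suppose $G\ge g$, where $1\le g\le K^2$. The maximal run of claimed couriers containing the starting cell has some length $i\ge g$. At least $i$ other claims started inside that run. There are at most $i$ possible runs of length $i$, so, conditionally on the order,

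$$\mathbb P(G\ge g)\le\sum_{i\ge g}i\,(e/12)^i\le2^{1-g}.$$

The same bound holds for $G'$. Since $r/h\le K/2$, each order is refused express service with probability at most $Ch/r$. Also $\mathbb E[(G+G')\mathbf 1_{\rm express}]\le4$.

An express order with $D<4r$ has delay at most $(G+2)h$.

For $D\ge4r$, the entry has abscissa at most $2r$ and the exit has abscissa at least $D-2r$. They are within $3r$ of $p$ and $p'$, respectively. Put $s'=s+\tau'-|\text{exit}-p'|$. The pickup courier leaves at time $s$, so the package reaches the exit by $s'+(G+4)h$.

The drop-off courier leaves at time $\max\{s,s'-4r\}$. It needs time at most $G'h+|\text{exit}-p'|\le4r$ to reach the exit. Because $s'-s\ge|\text{exit}-p|\ge|\text{exit}-p'|$, it arrives by $s'+G'h$. The order's delay is therefore at most $\tau'-D+(G+G'+9)h$.

These distances also show that a courier who returns directly to its depot is away only at times within $20r$ of its epoch. Hence 41 rotating crews of each type suffice.

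By (A2), express orders contribute at most $Ch\log(2+\sigma/r)$ to the mean delay. Refused orders contribute at most

$$C\,\frac hr\,h\log(2+\sigma/h)+CT\le Ch\log(2+\sigma/r),$$

because $\log(2+\sigma/h)\le\log(r/h)+\log(2+\sigma/r)$. The same calculation with (A1) bounds the mean number of transshipments. ∎

### A.4 Proof of Proposition 4

(i) The deliverers' positions at a release time do not depend on the new order. By (1), its origin is within distance $b$ of some deliverer with probability at most $\kappa m\pi b^2/A$. Taking $b=h/\sqrt{2\pi\kappa}$ gives $\Delta\ge b/2$.

(ii) Let $\varepsilon=\eta\lambda h^4$ and $\rho=(8\pi\kappa\lambda\varepsilon)^{-1/2}$. Choose the constant $\eta$ so that $\lambda h^2\rho=13$. Then $\rho=13\sigma/N$, and $\rho\le\varepsilon$ if $\mu_0$ is large.

Divide time into windows of length $\varepsilon$. Call an order *isolated* if no other order in its window has an origin within $\rho$ of its own. This has probability at least $7/8$. Suppose that $\Delta<\varepsilon/8$. In the long run, an expected fraction at least $3/4$ of orders are then isolated and have delay at most $\varepsilon$.

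Such orders are picked up within $2\varepsilon$ of the start of their window. With at most $m$ deliverers, there are at most $m(1+2\varepsilon/\rho)\le3m\varepsilon/\rho$ of them per window.

If instead $Q\le m$ and $N\ge N_1$, discard orders shorter than $\rho$. Their fraction is at most $\kappa\rho^2/(2\sigma^2)\le1/4$. Each remaining package is carried at least $\rho/2$ inside the disk of radius $\rho/2$ about its origin, within $3\varepsilon$ of the start of its window. These disks are disjoint for a given window. The long-run mean number of such orders per window is thus at most $6m\varepsilon/\rho$.

In both cases $\lambda A\varepsilon/2\le6m\varepsilon/\rho$. This says $\lambda h^2\rho\le12$, a contradiction. ∎

### A.5 Proof of Proposition 5

Constants in this proof are absolute. The sequence $X_j=(Y_j,Z_j)$ is a Markov chain, because $X_j$ is determined by $X_{j-1}$ and the fresh bit $b_j$. Each $X_j$ is uniform on $\Omega$. Hence

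$$\mathsf T_{i,j}f(x)=\mathbb E[f(X_j)\mid X_i=x]$$

is a contraction on $L^2(\Omega)$ with the uniform probability measure.

A function $f(y)e^{2\pi\mathrm i\xi z}$ has *frequency* $\xi\in H^{-1}\mathbb Z\cap(-\frac12,\frac12]$. The frequency subspaces are orthogonal. Each $\mathsf T_{i,j}$ preserves them, because it commutes with shifts of $z$.

**Step 1: contraction at high frequencies.** Let $k\ge0$, $j=i+k+1$ and $|\xi|\ge2^{-k-2}$. We claim that $\mathsf T_{i,j}$ has norm at most $\rho=\cos(\pi/8)$ at frequency $\xi$. Equivalently,

$$\Big|\mathbb E\big[\overline{g(Y_i)}\,f(Y_j)\,e^{2\pi\mathrm i\xi(Z_j-Z_i)}\big]\Big|\le\rho\,\|f\|\,\|g\|.\tag{A3}$$

Choose $l\in\{0,\dots,k\}$ such that $\theta=2^l\xi$ satisfies $\frac14\le|\theta|\le\frac12$. Condition on all bits except $a=a_{i+1+l}$ and $b=b_{i+1}$. Then $Y_i$ depends only on $a$, and $Y_j$ only on $b$. By (2), $Z_j-Z_i$ is $2^lab$ plus a function of $a$ plus a function of $b$.

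After absorbing phases into $f$ and $g$, the conditional expectation is the form given by the matrix

$$\frac12\begin{pmatrix}1&1\\1&e^{2\pi\mathrm i\theta}\end{pmatrix}$$

on the uniform two-point space. Its squared norm is $(1+|\cos\pi\theta|)/2\le\rho^2$. Averaging over the other bits and applying Cauchy–Schwarz proves (A3).

**Step 2: an exponential moment.** Let $\phi_1,\dots,\phi_L$ be real functions on $\Omega$ with $|\phi_j|\le1$ and no frequencies $|\xi|<2^{-k-1}$. We claim that, for $t\ge0$,

$$\mathbb E\exp\Big(t\sum_j\phi_j(X_j)\Big)\le\exp\big(C(k+1)Lt^2\big).\tag{A4}$$

Let $\mathsf P$ project onto the frequencies $|\xi|<2^{-k-2}$, and put $\mathsf U=\mathsf P+\sqrt\rho\,(I-\mathsf P)$. By Step 1, each $\mathsf T_{i,i+k+1}$ can be written as $\mathsf U\mathsf T'\mathsf U$ with $\|\mathsf T'\|\le1$.

Regard $\phi_j$ as a multiplication operator. Then $\mathsf P\phi_j\mathsf P=0$, since two frequencies in the range of $\mathsf P$ differ by less than $2^{-k-1}$.

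For $t\le1$ we have $e^{t\phi_j}\le1+t\phi_j+t^2$. If $\|g\|=1$ and $x=\|(I-\mathsf P)g\|$, it follows that

$$\langle\mathsf Ug,e^{t\phi_j}\mathsf Ug\rangle\le1-(1-\rho)x^2+3tx+t^2\le1+Ct^2.$$

So the positive operator $\mathsf Ue^{t\phi_j}\mathsf U$ has norm at most $e^{Ct^2}$. For $t>1$, the same bound follows from $e^{t\phi_j}\le e^{t^2}$.

Let $J$ be the set of indices in one residue class modulo $k+1$. By the Markov property and $\mathsf U\mathbf 1=\mathbf 1$, the expectation of $\prod_{j\in J}e^{t\phi_j(X_j)}$ equals $\langle\mathbf 1,\mathsf W\mathbf 1\rangle$. Here $\mathsf W$ is a product of the operators $\mathsf Ue^{t\phi_j}\mathsf U$ separated by contractions. The expectation is thus at most $e^{C|J|t^2}$. Hölder's inequality over the $k+1$ classes gives (A4).

**Step 3: decomposition by frequency.** Fix an integer $k_0\ge2$ and put $M=4^{k_0}$. Define

$$f_j(y,z)=\max\{0,\ 1-\operatorname{dist}(z,S_j(y))/M\},$$

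where $S_j(y)=\{z:(y,z)\in S_j\}$ and distance is cyclic. Set $f_j(y,\cdot)=0$ if $S_j(y)$ is empty. Then $\mathbf 1_{S_j}\le f_j\le1$. Also $f_j$ is $1/M$-Lipschitz in $z$, and its mean is at most $M|S_j|/|\Omega|$.

Fix a real even Schwartz function $\psi$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For $k\ge2$, set

$$\Psi_kf(y,z)=\sum_{x\in\mathbb Z}2^{-k}\psi(2^{-k}x)f(y,z-x).$$

By Poisson summation, $\Psi_k$ multiplies frequency $\xi$ by $\hat\psi(2^k\xi)$. In particular its weights sum to one, so

$$|f_j-\Psi_{k_0}f_j|\le C2^{k_0}/M=C2^{-k_0}.$$

The function $\phi_{j,k}=(\Psi_k-\Psi_{k+1})f_j$ is bounded by $C$, is $C2^{-k}$-Lipschitz in $z$, and has no frequencies $|\xi|<2^{-k-1}$. For large $k$, $\Psi_kf_j$ equals the average $\bar f_j(y)$ of $f_j$ over $z$. Therefore

$$\mathbf 1_{S_j}\le C2^{-k_0}+\bar f_j+\sum_{k\ge k_0}\phi_{j,k}.\tag{A5}$$

**Step 4: the maximum over $\ell$.** For a given $k$, round every $\ell_j$ down to a multiple of $\lceil2^{k/2}\rceil$. This changes $\sum_j\phi_{j,k}(Y_j,Z_j-\ell_j)$ by at most $CL2^{-k/2}$. With $n=\lfloor2L2^{-k/2}\rfloor$, the number of rounded sequences is at most

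$$\binom{L+n}{L}=\sum_i\binom Li\binom ni\le e^{2\sqrt{Ln}}\le\exp(3L2^{-k/4}).$$

Shifts in $z$ preserve frequencies, so (A4) applies to each fixed rounded sequence after division by a constant. If each of $q$ variables satisfies $\mathbb Ee^{tW}\le e^{Vt^2}$ for all $t\ge0$, their maximum has mean at most $2\sqrt{V\log q}$. Hence

$$\mathbb E\max_{\ell\in\mathcal L}\frac1L\sum_j\phi_{j,k}(Y_j,Z_j-\ell_j)\le C\sqrt{k+1}\,2^{-k/8}.$$

These bounds are summable. Choose $k_0$ so that their sum over $k\ge k_0$, plus $C2^{-k_0}$, is at most $\eta$. The terms $\bar f_j(Y_j)$ do not depend on $\ell$, so (A5) completes the proof. ∎

### A.6 Proof of Proposition 6

We will choose a small $\eta$, then $M$ from Proposition 5, then a small $\gamma\le1$, and finally a large $N_2$. Put

$$r=\sigma N^{-1/4},\quad L=\lfloor\tfrac1{16}\log_2N\rfloor,\quad\delta=\gamma h,\quad\alpha=\sqrt{\delta/r},\quad\beta=\sqrt{\delta r},\quad n=\lambda Ar=mN^{3/4}.$$

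The hypothesis $\lambda h^3\le\sqrt N$ means $\sigma\ge h\sqrt N$. Consequently

$$\alpha^2L\le1,\qquad4^Lr\le\sigma N^{-1/8},\qquad2^L\beta\le R.$$

Divide time into windows of length $r$. Fix one, and shift the clock so that it is $[-r,0)$. It contains $n$ orders on average. For each of them put $u=(d-o)/|d-o|$ and $x=o-su$. A direct ride would place the package at $x+tu$ at time $t$.

**Step 1: encoding the orders.** Take $\lceil2\pi/\arctan\alpha\rceil$ equally spaced rotations of the coordinate axes. Each direction $u$ is a positive multiple of $(1,\alpha w)$, with $w\in[0,1)$, in at least one and at most two of these frames.

Let $H=2\lceil4R/\delta\rceil$. In each frame, cover the disk of radius $2R$ by a minimal row of adjacent strips. Each strip has $x_1\in[-H\delta/4,H\delta/4)$ and width $2^L\beta$ in the second coordinate. A frame together with a strip is a *chart*. Assign each pair $(x,u)$ to one chart containing it, by a fixed rule.

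Within a chart, measure the second coordinate from the lower edge of the strip and write $x=(x_1,\beta y)$, so that $y\in[0,2^L)$. Let $a_i$ be the binary digit of $y$ of weight $2^{i-1}$. Let $b_i$ be the digit of $w$ of weight $2^{-i}$. Set $Z_0=\lfloor2x_1/\delta\rfloor$, and define $Y_j,Z_j$ by (2). When $(x_1,y,w)$ is uniform on the chart, these variables, with $Z_j$ reduced modulo $H$, have the law in Proposition 5.

A *state* is a chart together with an element of $\Omega$. The number of states is

$$\Sigma\asymp\frac1\alpha\cdot\frac R{2^L\beta}\cdot2^LH\asymp\frac{R^2}{\delta^2}\asymp\frac m{\gamma^2},\tag{A6}$$

with absolute implied constants.

**Step 2: a bound for all sparse timetables at once.** A *timetable* $S=(S_1,\dots,S_L)$ is a sequence of sets of states. Call it *sparse* if $\sum_j|S_j|\le\eta L\Sigma/M$. The *score* of an order is

$$\max_{\ell\in\mathcal L}\frac1L\,\#\{j:(\text{chart},Y_j,Z_j-\ell_j)\in S_j\}\in[0,1].$$

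By (1), the intensity of $x$ and the angle of $u$ is at most $\kappa\lambda r/(2\pi)$. The same bound holds with the slope $\alpha w$ in place of the angle. In position and slope, the charts have equal volumes, with sum $O(R^2)$.

Apply Proposition 5 in each chart. For a fixed sparse timetable, the expected total score is at most $C\eta n$. Choose $\eta$ so that this is at most $n/40$. The exponential formula for Poisson processes then gives

$$\mathbb P(\text{total score}\ge n/8)\le e^{(e-1)n/40-n/8}\le e^{-n/16}.$$

There are at most $2^{L\Sigma}\le\exp(CLm/\gamma^2)$ timetables. This is at most $e^{n/32}$ when $N_2$ is large. So, with probability at least $1-e^{-n/32}$,

$$\text{every sparse timetable has total score below }n/8.\tag{A7}$$

In particular, (A7) covers timetables chosen after seeing the orders.

Call an order *long* if $|d-o|\ge2\cdot4^Lr$. By (1), the expected number of other orders in the window is at most $2\kappa nN^{-1/4}$. For large $N_2$, Chebyshev's inequality now shows that, with probability at least $3/4$, both (A7) holds and there are at least $3n/4$ long orders.

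**Step 3: a small delay requires well-aligned deliverers.** Call a long order *prompt* if its delay is at most $\delta L/120$. Let $P(t)$ be the position of its package, and put

$$\zeta(t)=x+tu-P(t),\qquad z(t)=\zeta(t)\cdot u.$$

Almost everywhere, $z'=1-u\cdot P'\ge|\zeta'|^2/2$. Thus $z$ is nondecreasing, from $0$ at release to $\Delta_i$ at delivery.

Hardy's inequality (Hardy et al., 1952) states that $\int_s^b|\zeta|^2/(t-s)^2\,dt\le4\int_s^b|\zeta'|^2\,dt$ for absolutely continuous $\zeta$ with $\zeta(s)=0$. Over the life of the order, therefore,

$$\mathcal E(t)=2z'(t)+\frac{|\zeta(t)|^2}{(t-s)^2}\qquad\text{satisfies}\qquad\int\mathcal E\le10\Delta_i.$$

The intervals $I_j=[4^jr/2,4^jr]$, for $1\le j\le L$, are disjoint and lie within the life of every long order. Let $m_j$ be the miles driven during $I_j$ divided by $|I_j|$.

For each realization, Markov's inequality lets us choose $t_j\in I_j$ with the following properties:

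- The deliverers' speeds at $t_j$ sum to at most $3m_j$.
- The sum of $\mathcal E(t_j)$ over prompt orders is at most three times its average over $I_j$.
- All deliverer trajectories are differentiable at $t_j$, and no prompt package is handled at $t_j$.

Then

$$\sum_{\rm prompt}\sum_j4^jr\,\mathcal E(t_j)\le60\sum_{\rm prompt}\Delta_i\le\frac{\delta L}2\cdot\#\{\text{prompt orders}\}.$$

Call a prompt order *aligned at $j$* if $4^jr\,\mathcal E(t_j)\le\delta$. At least half of all pairs of a prompt order and an index are aligned.

For an aligned pair, let $V=P'(t_j)$ and $q=P(t_j)-t_jV$. Alignment gives $|\zeta(t_j)|\le2\beta2^j$ and $t_jz'(t_j)\le\delta/2$. Since $x-q=\zeta(t_j)-t_j(u-V)$, we obtain

$$|u-V|\le\alpha2^{-j},\qquad|x-q|\le3\beta2^j,\qquad|(x-q)\cdot u-z(t_j)|\le\delta/2.\tag{A8}$$

In particular $|V|\ge1/2$. The package is therefore on one of at most $6m_j$ deliverers with speed at least $1/2$, and $V,q$ are determined by that deliverer.

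**Step 4: the deliverers define a timetable.** Work in the chart of an order aligned at $j$, and write $q=(q_1,\beta\tilde y)$. Let $y_j$ be $y$ rounded down to a multiple of $2^j$. Let $w_j$ be $w$ rounded down to a multiple of $2^{-j}$. Specifying $Y_j$ is the same as specifying $(y_j,w_j)$.

Since $\alpha\beta=\delta$,

$$\frac2\delta\sqrt{1+\alpha^2w^2}\;(x-q)\cdot u=\frac2\delta(x_1-q_1)+2(y-\tilde y)w.\tag{A9}$$

The left side is within $2$ of $2z(t_j)/\delta$. This follows from (A8), $2z(t_j)/\delta\le L/60$ and $\alpha^2L\le1$.

For the right side, read (2) over the integers and put $\chi_j=\sum_{i\le j}a_i2^i(w-w_i)$. The increments of $\chi_j$ lie in $[0,1)$. We have

$$2(y-y_j)w=Z_j-Z_0+\chi_j+2(y-\lfloor y\rfloor)w.$$

Also $|y_j-\tilde y|\le4\cdot2^j$ by (A8), so $|2(y_j-\tilde y)(w-w_j)|\le8$. Define

$$\ell_j=\lfloor2z(t_j)/\delta+j-\chi_j\rfloor,\qquad\Phi=2q_1/\delta-2(y_j-\tilde y)w_j-j.$$

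Substitution in (A9) gives

$$|Z_j-\ell_j-\Phi|\le14.\tag{A10}$$

The formula for $\ell_j$ makes sense at every index, aligned or not. For a prompt order it defines a sequence in $\mathcal L$. The number $\Phi$ depends only on $j$, the deliverer, the chart and $Y_j$.

Now construct $S_j$. Take each deliverer with speed at least $1/2$ at $t_j$. Consider every chart, and every value of $Y_j$ attained in that chart by some $(x,u)$ satisfying the first two inequalities of (A8). Include the at most 29 states whose last coordinate is congruent to an integer within 14 of $\Phi$.

Each deliverer contributes $O(1)$ states. Indeed, the admissible directions form an arc of length $O(\alpha2^{-j})$, which allows $O(1)$ frames and values of $w_j$. In each frame, the second coordinate lies in an interval of length $6\beta2^j$, which allows $O(1)$ strips and values of $y_j$. Hence $|S_j|\le Cm_j$, with $C$ absolute.

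By (A6), we can choose $\gamma$ so that $S$ is sparse whenever $\bar m=L^{-1}\sum_jm_j\le4m$. By (A10) and Step 3, the total score of $S$ is at least half the number of prompt orders. Thus (A7) and $\bar m\le4m$ together imply that fewer than $n/4$ orders are prompt.

**Step 5: averaging over windows.** The translates of $I_j$ by multiples of $r$ cover almost every instant $|I_j|/r$ times. Since $Q\le m$, the long-run average of $\mathbb E\bar m$ over windows is at most $m$. The long-run average of $\mathbb P(\bar m>4m)$ is therefore at most $1/4$.

Combine this with Steps 2 and 4. With long-run average probability at least $1/2$, a window contains at least $n/2$ long orders that are not prompt. Hence

$$\Delta\ge\frac14\cdot\frac{\delta L}{120}\ge ch\log N.\qquad∎$$

### A.7 Proof of Proposition 7

Let $u=(d-o)/|d-o|$. Since $|d|\ge d\cdot u=o\cdot u+|d-o|$, the detour through the center satisfies

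$$|o|+|d|-|d-o|\ge|o|+o\cdot u.$$

For independent uniform $o$ and $u$, the probability that the right side is at most $cR$ tends to zero with $c$. By (1), the actual law of $(o,u)$ has at most $\kappa$ times the uniform density. For small $c$, at least half of the orders therefore have a detour exceeding $cR$. ∎
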